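# Greedy Adaptive Critics in Closed Loop: Convergence and Regret Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive critics were proposed as a way to control an unknown system while learning its optimal regulator. A critic used in this way generates its own data. The data have no fixed distribution, and they may grow exponentially for as long as the critic is wrong.

We prove that a greedy critic can nevertheless solve every controllable and observable linear quadratic regulation (LQR) problem with sub-Gaussian noise, along a single trajectory. The critic is a form of Q-learning that takes one temporal difference step per time instance, on one transition replayed at random. It needs no model, stabilizing initial policy, restarts or target network. Its responses are greedy except during a vanishing fraction of the time. From any initial parameters it converges almost surely to the optimal Q-function, and its regret after $T$ steps is almost surely $O(\sqrt T\log^4T)$. The best bounds that we know of for model-free value-based methods are of order $T^{2/3}$ and assume a stabilizing policy.

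The result follows from a theorem for arbitrary input sequences, which shows that replay attains the accuracy of least squares, on time average and up to logarithms. We also prove that without replay no reparameterization of the classical update is stable along all exciting trajectories.

## 1 Introduction

Reinforcement learning has long been described as direct adaptive optimal control [Sutton et al., 1991]. For minimum variance control of minimum phase systems, a direct stochastic gradient scheme is known to stabilize the loop and attain the optimal cost [Goodwin et al., 1981]. It is natural to ask for the same guarantee for an adaptive critic on the LQR problem.

Bradtke proved convergence of Q-learning with policy iteration [Bradtke, 1993]. Landelius and Knutsson replaced the nested loops by a single one, in which the policy is always greedy with respect to the current critic [Landelius and Knutsson, 1996]. They analysed the mean update for a noise-free system, with the covariance of the data held fixed. In closed loop this covariance depends on the critic and need not even exist.

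Later results cover parts of the problem. There are convergence proofs for exact value iteration [Al-Tamimi et al., 2008], for LQR with random termination [Szita and Lőrincz, 2003], and for updates that observe samples of the system matrices [Du et al., 2020]. Actor-critic methods have been analysed under the assumption that their policies remain stabilizing [Zhou and Lu, 2023]. The difficulty is real, since standard critics can diverge [Werbos, 1998; Fairbank and Alonso, 2012].

The cost of learning is measured by the regret. Methods that identify a model attain order $\sqrt T$ without a stabilizing policy [Lale et al., 2022], and the exponent $1/2$ is minimax optimal [Simchowitz and Foster, 2020]. Table 1 lists the closest model-free results.

| Source | Method | Stabilizing start | Regret |
|---|---|---|---|
| [Abbasi-Yadkori et al., 2019] | least squares policy iteration | needed | $T^{2/3+\varepsilon}$ |
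| [Krauth et al., 2019] | least squares policy iteration | needed | $T^{2/3}$ |
| [Cassel and Koren, 2021] | policy gradient, no critic | needed | $\sqrt T$ |
| This paper | single-loop Q-learning | not needed | $\sqrt T$ |

Table 1: Model-free regret bounds, with logarithms omitted. The first three are finite-time bounds. Ours is an almost sure asymptotic bound.

Our critic combines two known devices. One is experience replay [Lin, 1992], which has been used to relax excitation conditions [Chowdhary and Johnson, 2010] and analysed together with target networks [Agarwal et al., 2022]. The other is to update the inverse of a positive definite matrix, as in metric learning [Davis et al., 2007]. This is a case of mirror descent, which was brought to Q-learning in [Mahadevan and Liu, 2012]. The main observation is that the combination has a Lyapunov function which the arrival of new data can never increase, whatever those data are.

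## 2 Setting the scene

This section states the control problem and recalls the classical greedy critic. We write $|\cdot|$ for Euclidean and Frobenius norms, and $X>0$ or $X\ge0$ for positive definite or semidefinite matrices.

### 2.1 The task

The state $x_t\in\mathbb R^n$ and the response $y_t\in\mathbb R^m$ form a vector $z_t\in\mathbb R^d$, where $d=n+m$. With $M=(A\ \ B)$, the system and its instantaneous cost are

$$x_{t+1}=Mz_t+w_t,\qquad r_t=z_t^TGz_t,\qquad t=1,2,\dots\tag{1}$$

The following assumptions hold throughout.

- $G\ge0$, its lower right block satisfies $G_{yy}>0$, and $(A,B)$ is controllable.
- No nonzero noise-free trajectory has zero cost at all times. For $G=\operatorname{diag}(Q,R)$ this is observability of $(A,Q)$.
- The disturbances $w_t$ are identically distributed and independent of the past. They have mean zero and covariance $W\ge0$, and $E\,e^{a|w_t|^2}<\infty$ for some $a>0$.

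The learner observes states and costs. It does not know $A$, $B$, $G$ or $W$, or any bound on them. The matrix $A$ may be unstable and $W$ may be singular.

### 2.2 Dynamic programming

A Q-function $z^THz$ with $H>0$ has greedy response $L(H)x$ and minimal value $x^TK(H)x$, where

$$L(H)=-H_{yy}^{-1}H_{yx},\qquad K(H)=H_{xx}-H_{xy}H_{yy}^{-1}H_{yx}=\big((H^{-1})_{xx}\big)^{-1}.\tag{2}$$

The Bellman map is

$$\mathcal B(H)=G+M^TK(H)M.$$

Under our assumptions the algebraic Riccati equation has a unique solution $K^*\ge0$, which is positive definite and stabilizing [Lancaster and Rodman, 1995]. Hence $H^*=G+M^TK^*M$ is the only positive definite fixed point of $\mathcal B$. With $L^*=L(H^*)$, all eigenvalues of $A+BL^*$ lie in the open unit disc. The optimal average cost is $\operatorname{tr}(K^*W)$, and the regret is

$$\operatorname{Reg}(T)=\sum_{t=1}^T\big(r_t-\operatorname{tr}(K^*W)\big).$$

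### 2.3 Greedy iteration

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and dimension $N=d(d+1)/2$. The operator $\Theta\mapsto\langle Y,\Theta\rangle X$ is denoted by $X\otimes Y$, and $Z_t=z_tz_t^T$.

Q-learning, or action dependent heuristic dynamic programming, is the only model-free critic among the four treated in [Landelius and Knutsson, 1996]. Its update is

$$H_{t+1}=H_t+\alpha_t\delta_tZ_t,\qquad \delta_t=r_t+x_{t+1}^TK(H_t)x_{t+1}-z_t^TH_tz_t.\tag{3}$$

For a fixed sampling distribution and no noise, the mean direction is $C(\mathcal B(H)-H)$ with $C=E\{Z\otimes Z\}$. That paper proves convergence when $C$ is the identity.

Its extension to every $C>0$ commutes a diagonal matrix with an orthogonal one, and is not valid. For example, let $n=m=1$, $x_{t+1}=by_t$ and $G=I$. The derivative of the mean direction at $H^*$ has trace $b^2E\{x^2y^2\}-E|z|^4$. For standard Gaussian samples this is positive when $b^2>8$, so $H^*$ is unstable for every step size. The update must therefore be changed.

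## 3 Adaptive critics with replay

We first give the update rule and then describe its behaviour in three situations. The formal statements and proofs are in appendix B.

### 3.1 The update rule

Put $\ell_t=\log(t+2)$ and $\kappa_t=1+\log\ell_t$. The step sizes are

$$\alpha_t=\alpha_0\,t^{-\beta}\ell_t^{-\gamma},\qquad \alpha_0>0,\quad 0<\beta\le1,\quad\gamma\in\mathbb R.\tag{4}$$

The samples are normalized and centered using

$$\omega_i=(1+|z_i|^2)^{-2},\qquad \bar Z_t=\sum_{i\le t}\omega_iZ_i\Big/\sum_{i\le t}\omega_i.$$

The parameter is a matrix $P_t\in\mathbb S$ that estimates $P^*=(H^*)^{-1}$. Its initial value is arbitrary. At time $t$ the critic does the following.

1. It clips the eigenvalues of $P_t$ to $[1/\kappa_t,\kappa_t]$, calls the result $\bar P_t$, and sets $H_t=\bar P_t^{-1}$.
2. A response $y_t$ is applied, and the transition $(z_t,r_t,x_{t+1})$ is stored.
3. It draws $i$ uniformly from $\{1,\dots,t\}$, independently of the past, and updates

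$$\begin{aligned}\delta_{t,i}&=r_i+x_{i+1}^TK(H_t)x_{i+1}-z_i^TH_tz_i+\kappa_t^2\,z_i^T(P_t-\bar P_t)z_i,\\ P_{t+1}&=P_t-\alpha_t\,\omega_i\,\delta_{t,i}\,(Z_i-\bar Z_t).\end{aligned}\tag{5}$$

The first three terms of $\delta_{t,i}$ form the usual temporal difference error. The fourth pulls the parameter back when it leaves the clipping range, and is zero otherwise. The centering removes the constant that the noise adds to the target. One step takes $O(d^3)$ operations.

### 3.2 Arbitrary responses

The excitation in the data is measured by

$$S_t=\sum_{i\le t}\omega_i\,(Z_i-\bar Z_t)\otimes(Z_i-\bar Z_t),\qquad\lambda_t=\lambda_{\min}(S_t).\tag{6}$$

These quantities are used only in the analysis.

Let the responses be chosen by any rule that does not look into the future. We assume neither stability nor stationarity. Theorem B.1 shows that if $\alpha_t\lambda_t\ge\sqrt{\ell_t}$ for all large $t$, then almost surely

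$$|P_t-P^*|^2=o(t\alpha_t^2\ell_t^4),\qquad \frac1T\sum_{T\le t<2T}|P_t-P^*|^2=o(\alpha_T\ell_T^5).\tag{7}$$

For instance, let $\lambda_t$ be of order $t^\beta$ and take $\alpha_t=\ell_tt^{-\beta}$. The time-averaged squared error is then of order $1/\lambda_T$ up to logarithms. This is also the classical guarantee for least squares with the same excitation [Lai and Wei, 1982]. It holds although the condition number of $S_t$ may tend to infinity and eq. 5 uses no preconditioner.

### 3.3 Closing the loop

Now let the critic control the system, with $y_t=L(H_t)x_t$. A constant linear policy gives a singular $S_t$, so we add occasional probing, as in [Lai and Wei, 1986]. A *burst* starting at time $\tau$ consists of the responses

$$y_t=(1+|x_\tau|)\,\xi_t,\qquad \tau\le t\le\tau+2n+1,\tag{8}$$

where the $\xi_t$ are fresh independent vectors, uniform on $[-1,1]^m$.

The bursts start at deterministic times $\tau_k$ and do not overlap. We require that $\tau_{k+1}-\tau_k\to\infty$ and that the number of bursts up to time $t$ is of exact order $\sqrt t\,\ell_t^3$. One such schedule is $\tau_{k+1}=\tau_k+2n+2+\lceil k/\ell_k^6\rceil$.

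Take $\beta=1/2$ and $\gamma=2$. Our main result, theorem B.2, states that almost surely

$$H_t\to H^*,\qquad |z_t|^2=O(\log t),\qquad \operatorname{Reg}(T)=O(\sqrt T\log^4T).\tag{9}$$

The share of probing data in the memory tends to zero. Almost all updates therefore use the critic's own greedy experience.

### 3.4 Critics without replay

Suppose that $H$ is a smooth function of some parameters, with surjective derivative. Applying a normalized temporal difference step to the parameters, using the latest transition, gives

$$H_{t+1}=H_t+\alpha_t\omega_t\delta_t\,\Gamma_{H_t}(Z_t)+O(\alpha_t^2\delta_t^2),\tag{10}$$

where $\Gamma$ is a self-adjoint positive definite operator on $\mathbb S$. We consider rules in which $\Gamma$ is a function of $H$, as it is for any one-to-one parameterization. This includes the direct and Cholesky parameterizations. It also includes the inverse one, for which $\Gamma_H(Z)=HZH$.

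Theorem B.3 gives, for every such rule, a noise-free problem and a bounded trajectory with $\lambda_t\ge ct$ along which $H^*$ is unstable. With $1/2<\beta<1$, the replay critic converges on that same trajectory with the same step sizes. Thus the guarantee in eq. 7 cannot be obtained by a change of coordinates alone.

## 4 Conclusions

A single-loop, model-free greedy critic can stabilize an unknown LQR system and learn its optimal regulator, with regret of order $\sqrt T$ up to logarithms. Inverse coordinates make the Bellman residual point towards the solution. Replay makes this fact usable when the data depend on the critic.

The results have limits. The constants in eq. 9 are random and include an initial transient that may be very large. The logarithmic factors have not been optimized, and the memory grows linearly with time. Theorem B.3 uses a specially constructed input sequence and does not cover rules with extra state, such as target networks.

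## A Two tools

### A.1 The Gaussian divergence

For positive definite $k\times k$ matrices define

$$D(X,Y)=\operatorname{tr}(XY^{-1})-\log\det(XY^{-1})-k.$$

This is twice the relative entropy between centered Gaussian distributions with covariances $X$ and $Y$. It is positive unless $X=Y$, and $D(X,Y)=D(Y^{-1},X^{-1})$.

Relative entropy does not increase under a linear map followed by the addition of independent noise. Hence

$$D(FXF^T+V,\ FYF^T+V)\le D(X,Y)\tag{11}$$

whenever $V\ge0$ and the arguments on the left are positive definite. Direct expansion also gives

$$\langle Y^{-1}-V^{-1},X-Y\rangle=D(X,Y)+D(Y,V)-D(X,V)\qquad(X,Y,V>0).\tag{12}$$

### A.2 Almost supermartingales

We use the following theorem [Robbins and Siegmund, 1971]. Let $X_t,a_t,b_t$ be finite nonnegative variables adapted to a filtration $\mathcal F_t$. Suppose that

$$E\{X_{t+1}\mid\mathcal F_t\}\le X_t-a_t+b_t$$

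and that $\sum b_t<\infty$ almost surely. Then almost surely $X_t$ has a finite limit and $\sum a_t<\infty$.

## B Proofs for adaptive critics

Let $\mathcal G_t$ contain everything before $w_t$ is drawn, including $z_t$. Let $\mathcal F_t$ contain everything before the replay index at time $t$ is drawn. The letter $c$ denotes positive constants that may change from line to line.

### B.1 Proof of convergence. Arbitrary responses

**Theorem B.1 (Convergence with replay)** *Let the responses be arbitrary and nonanticipating, and let $P_t$ follow eqs. 4 and 5 from any $P_1\in\mathbb S$. Almost surely on the event that $\alpha_t\lambda_t\ge\sqrt{\ell_t}$ for all large $t$,*

$$|P_t-P^*|^2=o(t\alpha_t^2\ell_t^4),\qquad\sum_t\frac{|P_t-P^*|^2}{t\alpha_t\ell_t^5}<\infty.\tag{13}$$

*If $W=0$, the same holds with $\bar Z_t$ replaced by zero in eq. 5.*

The first lemma is a relative entropy counterpart of the contraction property of Riccati maps [Bougerol, 1993].

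**Lemma B.1** *For $P\in\mathbb S$, let $\bar P$ be its clipped version with range $[1/\kappa,\kappa]$. Put $H=\bar P^{-1}$ and*

$$\Delta=\mathcal B(H)-H+\kappa^2(P-\bar P).$$

*There are constants $c,p,\kappa_0$, depending only on the problem, such that for all $P$ and all $\kappa\ge\kappa_0$,*

$$\langle P-P^*,\Delta\rangle\ge\kappa^{-p}|P-P^*|^2,\qquad|\Delta|\le c\kappa+\kappa^2|P-P^*|.$$

**Proof.** First let $P>0$ and $H=P^{-1}$. The kernel of $\mathcal B(H)$ is $\ker G\cap\ker M$, which is trivial because $H^*>0$. By eqs. 2 and 11,

$$D(\mathcal B(H),H^*)\le D(K(H),K^*)=D(P^*_{xx},P_{xx})\le D(P^*,P)=D(H,H^*).$$

Equation 12 therefore gives

$$\langle P-P^*,\mathcal B(H)-H\rangle\ge D(\mathcal B(H),H).\tag{14}$$

The right hand side is positive for $H\ne H^*$. The derivative of $\mathcal B$ at $H^*$ is $X\mapsto\Phi^TX\Phi$, where $\Phi=\binom{I}{L^*}M$ has the same nonzero eigenvalues as $A+BL^*$. So $\mathcal B(H)-H$ has an invertible derivative at $H^*$, and the right hand side of eq. 14 is at least $c|P-P^*|^2$ near $P^*$.

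Let $\mathcal C_\kappa=\{P:\kappa^{-1}I\le P\le\kappa I\}$. By compactness,

$$a(\kappa)=\inf_{P\in\mathcal C_\kappa\setminus\{P^*\}}\frac{\langle P-P^*,\mathcal B(P^{-1})-P^{-1}\rangle}{|P-P^*|^2}>0.$$

The quotient is rational in $P$, so $1/a(\kappa)$ is semialgebraic. A semialgebraic function of one variable grows at most polynomially [Bochnak et al., 1998, section 2.6]. Thus $a(\kappa)\ge2\kappa^{-p}$ for some $p>0$ and all large $\kappa$.

Now let $P$ be arbitrary and put $O=P-\bar P$. The matrix $\bar P$ is the Euclidean projection of $P$ on $\mathcal C_\kappa$. For large $\kappa$ this convex set contains the ball of radius $\mu=\lambda_{\min}(P^*)/2$ about $P^*$. It follows that

$$\langle\bar P-P^*,O\rangle\ge\mu|O|,\qquad |O|\le|P-P^*|.$$

Also $|\mathcal B(H)-H|\le c\kappa$, since $K(H)\le H_{xx}\le\kappa I$. This proves the bound on $|\Delta|$. Furthermore,

$$\langle P-P^*,\Delta\rangle\ge2\kappa^{-p}|\bar P-P^*|^2+(\mu\kappa^2-c\kappa)|O|+\kappa^2|O|^2,$$

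which is at least $\kappa^{-p}|P-P^*|^2$ for large $\kappa$. $\square$

**Lemma B.2** *For every data sequence, $S_{t+1}\ge S_t$ and $\operatorname{tr}S_t\le t$.*

**Proof.** A weighted mean minimizes the weighted sum of squares, so

$$\langle\Theta,S_t\Theta\rangle=\min_{a\in\mathbb R}\sum_{i\le t}\omega_i\big(\langle\Theta,Z_i\rangle-a\big)^2.\tag{15}$$

This is nondecreasing in $t$. Taking $a=0$ gives $\operatorname{tr}S_t\le\sum_{i\le t}\omega_i|z_i|^4\le t$. $\square$

To describe the noise, put

$$\phi_{t,i}=\sqrt{\omega_i}\,(Z_i-\bar Z_t),\qquad \Xi_i=Mz_iw_i^T+w_iz_i^TM^T+w_iw_i^T-W.$$

When $S_t$ is invertible, define

$$\nu_t=\sum_{j,k}\Big|S_t^{-1/2}\sum_{i\le t}\phi_{t,i}\sqrt{\omega_i}\,(\Xi_i)_{jk}\Big|^2.$$

The next lemma is a weak form of an estimate in [Lai and Wei, 1982].

**Lemma B.3** *Almost surely on the event that some $S_t$ is invertible, $\nu_t=O(\ell_t^{3/2})$.*

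**Proof.** Fix $j,k$ and put $\epsilon_i=\sqrt{\omega_i}(\Xi_i)_{jk}$. Then $E\{\epsilon_i\mid\mathcal G_i\}=0$ and $E\{\epsilon_i^2\mid\mathcal G_i\}\le c$. The vector $\psi_i=\sqrt{\omega_i}(Z_i,1)\in\mathbb S\times\mathbb R$ is $\mathcal G_i$-measurable and has norm at most one. Define

$$\Psi_t=I+\sum_{i\le t}\psi_i\otimes\psi_i,\qquad q_t=\Big|\Psi_t^{-1/2}\sum_{i\le t}\psi_i\epsilon_i\Big|^2,\qquad\Lambda_t=1+\log\det\Psi_t=O(\ell_t).$$

We have

$$\langle\psi_t,\Psi_t^{-1}\psi_t\rangle=1-\frac{\det\Psi_{t-1}}{\det\Psi_t}\le\Lambda_t-\Lambda_{t-1}.$$

Since $\Psi_t\ge\Psi_{t-1}$, it follows that

$$E\{q_t\Lambda_t^{-3/2}\mid\mathcal G_t\}\le q_{t-1}\Lambda_{t-1}^{-3/2}+c(\Lambda_t-\Lambda_{t-1})\Lambda_t^{-3/2}.$$

The last terms sum to at most $2c$. Section A.2 now gives $q_t=O(\ell_t^{3/2})$.

If $S_t$ is invertible, then so is $\Psi_t-I$, by eq. 15. This matrix is nondecreasing. From then on, replacing $\Psi_t$ by $\Psi_t-I$ changes $q_t$ by at most a random constant factor.

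The resulting quantity is the squared norm of the projection of $(\epsilon_i)_{i\le t}$ on the space of vectors $(\langle\theta,\psi_i\rangle)_{i\le t}$. The $(j,k)$ term of $\nu_t$ is the squared norm of its projection on the subspace of vectors $(\langle\Theta,\phi_{t,i}\rangle)_{i\le t}$, and is therefore no larger. $\square$

**Proof of Theorem B.1** Write $Y_t=P_t-P^*$, $K_t=K(H_t)$ and $\eta_t=\kappa_t^{-p}$. Let $\Delta_t$ be the residual of lemma B.1 at time $t$. Consider the $\mathcal F_t$-measurable event

$$\Omega_t=\Big\{\alpha_t\lambda_t\ge\sqrt{\ell_t},\quad\nu_t\le\ell_t^2,\quad\max_{i\le t}|w_i|^2\le\ell_t^{9/8}\Big\}.$$

The Borel–Cantelli lemma gives $\max_{i\le t}|w_i|^2=O(\ell_t)$. Together with lemma B.3, this shows that $\Omega_t$ holds for all large $t$, almost surely on the event in the theorem.

We work on $\Omega_t$, with $t$ beyond a deterministic time $t_0$. We repeatedly use that every power of $\kappa_t$ is $o(\ell_t^\varepsilon)$ for every $\varepsilon>0$. The Lyapunov function is

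$$J_t=\langle Y_t,S_t^{-1}Y_t\rangle.$$

Write the update as $Y_{t+1}=Y_t-\alpha_tU_t$. Whatever the next response may be, lemma B.2 gives

$$J_{t+1}\le\langle Y_{t+1},S_t^{-1}Y_{t+1}\rangle=J_t-2\alpha_t\langle Y_t,S_t^{-1}U_t\rangle+\alpha_t^2\langle U_t,S_t^{-1}U_t\rangle.\tag{16}$$

*The linear term.* Substituting eq. 1 into eq. 5 gives

$$\delta_{t,i}=\langle\Delta_t,Z_i\rangle+\operatorname{tr}(K_tW)+\langle K_t,\Xi_i\rangle.$$

Since $\sum_i\omega_i(Z_i-\bar Z_t)=0$, averaging over the replay index yields

$$E\{U_t\mid\mathcal F_t\}=\frac1tS_t(\Delta_t+h_t),\qquad h_t=S_t^{-1}\sum_{i\le t}\phi_{t,i}\sqrt{\omega_i}\,\langle K_t,\Xi_i\rangle.$$

The Cauchy–Schwarz inequality gives

$$|h_t|^2\le|K_t|^2\nu_t/\lambda_t\le n\kappa_t^2\alpha_t\ell_t^{3/2}.$$

This bound holds pathwise, so the dependence of $K_t$ on the stored noise does no harm. By lemma B.1,

$$2\langle Y_t,\Delta_t+h_t\rangle\ge\tfrac32\eta_t|Y_t|^2-2\eta_t^{-1}|h_t|^2.$$

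*The quadratic term.* We have

$$\sum_{i\le t}\langle\phi_{t,i},S_t^{-1}\phi_{t,i}\rangle=N,\qquad \sqrt{\omega_i}\,|\delta_{t,i}|\le|\Delta_t|+c\kappa_t(1+|w_i|^2).$$

Hence, regardless of the conditioning of $S_t$,

$$E\{\langle U_t,S_t^{-1}U_t\rangle\mid\mathcal F_t\}\le\frac Nt\max_{i\le t}\omega_i\delta_{t,i}^2\le\frac ct\big(\kappa_t^4|Y_t|^2+\kappa_t^2\ell_t^{9/4}\big).$$

For large $t$ we have $c\alpha_t\kappa_t^4\le\eta_t/2$. Inserting both estimates in eq. 16 gives

$$E\{J_{t+1}\mid\mathcal F_t\}\le J_t-\frac{\alpha_t\eta_t}{t}|Y_t|^2+\frac{\alpha_t^2\ell_t^{5/2}}{t}.\tag{17}$$

*Summation.* Put $\rho_t=\alpha_t^{-2}\ell_t^{-4}$ and $X_t=\rho_tJ_t$. For large $t$,

$$1\le\frac{\rho_{t+1}}{\rho_t}\le1+\frac3t,\qquad 4J_t\le\frac{4\alpha_t}{\sqrt{\ell_t}}|Y_t|^2\le\frac{\alpha_t\eta_t}{2}|Y_t|^2.$$

Multiplying eq. 17 by $\rho_{t+1}$ therefore gives

$$E\{X_{t+1}\mid\mathcal F_t\}\le X_t-\frac{X_t}{t}-\frac{\eta_t|Y_t|^2}{2t\alpha_t\ell_t^4}+\frac{2}{t\ell_t^{3/2}}.$$

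The last term is summable. Fix $t_1\ge t_0$ and let $\chi_t$ be the indicator that $\Omega_s$ holds for all $t_1\le s\le t$. Since $\chi_{t+1}\le\chi_t$, section A.2 applies to $\chi_tX_t$, defined as zero when $\chi_t=0$.

Taking the union over $t_1$, we find that almost surely on the event in the theorem $X_t$ converges and

$$\sum_t\frac{X_t}{t}<\infty,\qquad\sum_t\frac{\eta_t|Y_t|^2}{t\alpha_t\ell_t^4}<\infty.$$

The first sum forces $X_t\to0$. Lemma B.2 gives $|Y_t|^2\le tJ_t=t\alpha_t^2\ell_t^4X_t$, and eventually $\eta_t\ge1/\ell_t$. This proves eq. 13.

If $W=0$ and the centering is omitted, use $\sum_{i\le t}\omega_iZ_i\otimes Z_i$ in place of $S_t$. It is nondecreasing, dominates $S_t$ and has trace at most $t$. The same argument applies with $h_t=0$. $\square$

### B.2 Proof of convergence. The closed loop

**Theorem B.2 (Stability, optimality and regret)** *Run eq. 5 with $\alpha_t=\alpha_0t^{-1/2}\ell_t^{-2}$. Let $y_t=L(H_t)x_t$ except during the bursts of section 3.3. Then for every $x_1$, $P_1$ and $\alpha_0>0$, almost surely:*

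1. *$H_t\to H^*$, and the clipping is active only finitely often;*
2. *$\max_{t\le T}|z_t|^2=O(\log T)$;*
3. *$|\operatorname{Reg}(T)|=O(\sqrt T\log^4T)$.*

**Lemma B.4** *Whatever nonanticipating responses are used between the bursts, almost surely $\lambda_t\ge c\sqrt t\,\ell_t^3$ for all large $t$.*

**Proof.** Consider the burst starting at $\tau=\tau_k$. Put $s=1+|x_\tau|$ and

$$v=\frac{z_{\tau+n}}s,\qquad v'=\frac{z_{\tau+2n+1}}s,\qquad u_k=\frac{vv^T-v'v'^T}{1+|v|^2+|v'|^2}.$$

Since $s\ge1$, both samples have weight at least $s^{-4}(1+|v|^2+|v'|^2)^{-2}$. Apply $(q-a)^2+(q'-a)^2\ge(q-q')^2/2$ in eq. 15 to obtain

$$S_t\ge\frac12\sum_ku_k\otimes u_k,\tag{18}$$

where the sum is over the bursts completed by time $t$.

We can write $(v,v')=\mu+F\xi$. Here $\xi$ collects the probing vectors of the burst, $F$ is a fixed matrix, and $\mu$ is a fixed linear function of $x_\tau/s$ and the scaled disturbances $w_j/s$ of the burst.

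The matrix $F$ is surjective. Indeed, by controllability the first $n+1$ inputs can set $v$ freely, and the last $n+1$ can then set $v'$ freely. Thus $F\xi$ has a density.

Given the past, $\mu$ is independent of $\xi$. There is a constant $c_0$, the same for all bursts, such that $|\mu|\le c_0$ with conditional probability at least $1/2$.

For $\Theta\ne0$ the polynomial $v^T\Theta v-v'^T\Theta v'$ is nonzero. The expectation over $\xi$ of $\langle\Theta,u_k\rangle^2$ is therefore positive. It is also continuous in $(\Theta,\mu)$, so it is bounded below on the compact set $|\Theta|=1$, $|\mu|\le c_0$.

Consequently the conditional mean of $u_k\otimes u_k$ given the past is at least $cI$. Since $|u_k|\le1$, the strong law for bounded martingale differences and eq. 18 complete the proof. $\square$

**Proof of Theorem B.2** Lemma B.4 gives $\alpha_t\lambda_t\ge c\ell_t$ for large $t$, so theorem B.1 applies with probability one. Since $t\alpha_t^2\ell_t^4$ is constant, we obtain

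$$P_t\to P^*,\qquad\sum_{t\le T}|P_t-P^*|^2=O(\sqrt T\,\ell_T^3).\tag{19}$$

This proves the first claim. It also gives $|L(H_t)-L^*|\le c|P_t-P^*|$ for large $t$.

Choose a norm $\|\cdot\|$ in which $A+BL^*$ is a strict contraction. There is a $\theta<1$ such that every sufficiently late greedy step satisfies

$$\|x_{t+1}\|\le\theta\|x_t\|+\|w_t\|.$$

Let $\bar w_T=1+\max_{t\le T}|w_t|=O(\sqrt{\ell_T})$, and consider times up to $T$. The states and responses in burst $k$, and the state just after it, are bounded by $c(\|x_{\tau_k}\|+\bar w_T)$. The number of greedy steps between bursts tends to infinity. Hence for all large $k$ with $\tau_{k+1}\le T$,

$$\|x_{\tau_{k+1}}\|\le\tfrac12\|x_{\tau_k}\|+c\,\bar w_T.$$

It follows that $\max_{t\le T}|z_t|=O(\bar w_T)$, which is the second claim.

Put $e_t=y_t-L^*x_t$. Completing the square in $H^*=G+M^TK^*M$ gives

$$r_t-\operatorname{tr}(K^*W)=x_t^TK^*x_t-x_{t+1}^TK^*x_{t+1}+e_t^TH^*_{yy}e_t+\langle K^*,\Xi_t\rangle.$$

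We sum this identity up to $T$.

- The first two terms telescope to $O(\ell_T)$.
- At late greedy steps, $|e_t|^2=O(\ell_t|P_t-P^*|^2)$. By eq. 19 these steps contribute $O(\sqrt T\ell_T^4)$.
- There are $O(\sqrt T\ell_T^3)$ probing steps, and each has $|e_t|^2=O(\ell_T)$.
- The last term is a martingale difference with conditional variance $O(\ell_t)$. Therefore $\sum_t\langle K^*,\Xi_t\rangle/(\sqrt t\,\ell_t^2)$ converges almost surely. By Kronecker's lemma this term contributes $o(\sqrt T\ell_T^2)$.

This proves the third claim. $\square$

### B.3 Proof of instability without replay

**Theorem B.3 (Instability without replay)** *Let $n=2$ and $m=1$. Let $\Gamma_H$ be self-adjoint, positive definite and continuous in $H$ near $I$, and let $\alpha_t$ be given by eq. 4 with $\beta<1$. There is a noise-free problem with $H^*=I$, and a bounded trajectory of it with $\lambda_t\ge ct$ for large $t$, along which $H^*$ is unstable for eq. 10. That is, for some $\rho>0$, arbitrarily small errors at arbitrarily late times grow to size $\rho$.*

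We take $M=(A\ \ \varepsilon b)$ and $G=I-M^TM$. Here $b\ne0$, and $A$ is $\varrho$ times a rotation, where $0<\varrho<1$ and the angle is not a multiple of $\pi$. For small $\varepsilon>0$ the system is controllable and $G>0$. Since $\mathcal B(I)=I$, we have $H^*=I$.

Write $\Gamma=\Gamma_I$, and put $Z(e)=\operatorname{diag}(ee^T,0)$ for $e\in\mathbb R^2$. With $X=H-I$, a transition from $z$ to $x'$ has

$$\delta=-\langle zz^T-Z(x'),X\rangle+O(|X|^2).$$

A *loop* is a finite trajectory that returns to its initial state. Its operator is the sum over its transitions

$$\mathcal A=\sum\omega\,\Gamma(zz^T)\otimes\big(zz^T-Z(x')\big).$$

**Lemma B.5** *There are such a problem, two loops and an $s>0$ for which $e^{-s\mathcal A_2}e^{-s\mathcal A_1}$ has spectral radius greater than one.*

**Proof.** Given a unit vector $e$ and $\sigma>0$, start at $\sigma e$, apply the response zero, and return to $\sigma e$ in two more steps. The states of this loop do not depend on $\varepsilon$. Its last two responses are proportional to $1/\varepsilon$, and both are nonzero if $b$ avoids two lines.

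Put $Z_0=\operatorname{diag}(0,0,1)$, $a_e=Z(e)-Z(Ae)$ and $q=\sigma^4/(1+\sigma^2)^2$. As $\varepsilon\to0$, the operator of the loop tends to

$$\mathcal A_e=q\,\Gamma Z(e)\otimes a_e+2\,\Gamma Z_0\otimes Z_0.$$

By continuity it is enough to prove the claim for two such limits. Define

$$g(X,Y)=\langle X,\Gamma Y\rangle-\frac{\langle X,\Gamma Z_0\rangle\langle Z_0,\Gamma Y\rangle}{\langle Z_0,\Gamma Z_0\rangle}.$$

This is an inner product on the matrices supported in the upper left $2\times2$ block. The restriction of $\mathcal A_e$ to the span of $\Gamma Z(e)$ and $\Gamma Z_0$ has determinant

$$2q\,\langle Z_0,\Gamma Z_0\rangle\, g(a_e,Z(e)),$$

and its trace is positive when $\sigma$ is small.

Suppose first that $g(Z(u),Z(e))>g(Z(e),Z(e))$ for some unit vectors $u,e$. Choose the rotation that takes $e$ to $u$, and take $\varrho$ close to one. The determinant is then negative, so $\mathcal A_e$ has a negative eigenvalue. Using this loop twice proves the claim.

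Otherwise, each unit vector $e$ maximizes the quadratic form $u\mapsto g(Z(u),Z(e))$ on the unit circle. Hence

$$g(Z(u),Z(e))=k_e(u^Te)^2+l_e|u|^2,\qquad k_e\ge0.$$

Since $g$ is nondegenerate, $k_e$ vanishes for at most one direction. Choose $e_1,e_2$ at an angle $\pi/4$ with $k_{e_1},k_{e_2}>0$, and let the rotation angle be $\pi/6$. Put $m_{ij}=g(a_{e_i},Z(e_j))$. As $\varrho\to1$,

$$m_{ii}\to\tfrac14k_{e_i},\qquad m_{12}m_{21}\to-\tfrac3{16}k_{e_1}k_{e_2}.$$

Fix $\varrho<1$ with $m_{11},m_{22}>0$ and $|m_{12}m_{21}|>2m_{11}m_{22}$. Then fix $\sigma$ so small that both traces are positive.

As $s\to\infty$, the operator $e^{-s\mathcal A_{e_i}}$ tends to the projection $\Pi_i$ on $\{a_{e_i},Z_0\}^\perp$ along the span of $\Gamma Z(e_i)$ and $\Gamma Z_0$. On $Z_0^\perp$ it is given by

$$\Pi_iX=X-\frac{\langle a_{e_i},X\rangle}{m_{ii}}V_i,\qquad V_i=\Gamma Z(e_i)-\frac{\langle Z_0,\Gamma Z(e_i)\rangle}{\langle Z_0,\Gamma Z_0\rangle}\Gamma Z_0.$$

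The matrices $V_1,V_2$ are independent, and $\langle a_{e_i},V_j\rangle=m_{ij}$. On their span, $\Pi_2\Pi_1$ has eigenvalues $0$ and $m_{12}m_{21}/(m_{11}m_{22})$. The latter exceeds two in modulus, so the claim holds for large $s$. $\square$

**Proof of Theorem B.3** Take the problem and loops of lemma B.5. By controllability there is a third loop that visits enough points $z$ for its own operator in eq. 6 to be invertible. For small $s'>0$,

$$\mathcal M=e^{-s'\mathcal A_3}e^{-s\mathcal A_2}e^{-s\mathcal A_1}$$

still has spectral radius greater than one.

Build the trajectory in rounds. In each round, repeat the first loop until the step sizes used sum to at least $s$ times its length. Do the same for the second loop, and for the third with $s'$ in place of $s$. Move between the loops along fixed two-step paths.

The trajectory is bounded. A round starting at time $t$ lasts $O(1/\alpha_t)=o(t)$ steps, and the third loop occupies a share of it that is bounded below. Equation 15 then gives $\lambda_t\ge ct$ for large $t$.

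The step sizes in a round have bounded sum, while $\alpha_t\to0$ and $\alpha_{t+1}/\alpha_t\to1$. By Gronwall's inequality, a round maps the error $X$ to $\mathcal MX+e(X)$, where $|e(X)|/|X|$ is as small as we wish when the round is late and $|X|$ is small.

Split $X=X'+X''$ according to the eigenvalues of $\mathcal M$ of maximal modulus and the remaining ones. Choose norms in which $\mathcal M$ multiplies $\|X'\|$ by at least $a>1$ and $\|X''\|$ by at most $a'<a$. In all late rounds, and inside a fixed ball about zero, the perturbed maps preserve the cone $\|X'\|\ge\|X''\|$ and expand $\|X'\|$ by a fixed factor greater than one. Every nonzero error in this cone therefore leaves the ball. $\square$
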